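# Tight Curvature Bounds for Resilient Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of $\alpha$ elements that keep a monotone submodular function large after an adversary removes $\beta$ of them. For curvature $\kappa$, Tzoumas, Gatsis, Jadbabaie and Pappas proved the approximation ratio $\max\{1-\kappa,\frac1{\beta+1}\}\frac{1-e^{-\kappa}}{\kappa}$. We give ratios of the form $1-\kappa+\kappa\gamma$, valid for any number of removals, and show that they are optimal in three regimes, for every $\kappa$. When the number $m=\alpha-\beta$ of survivors is fixed, the best polynomial-time ratio is exactly $1-\kappa(1-1/m)^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. When $\log\alpha\ll\beta\ll\alpha$, the best deterministic ratio tends to $1-\kappa/2$. When $\sqrt{\alpha\log\alpha}\ll m\ll\alpha$, the best $\gamma$ is $(1+o(1))m/\alpha$. For every constant fraction of removals, our $\gamma$ is within a factor $9/4$ of the deterministic optimum.

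## I. Introduction

Many design tasks in control and learning require a commitment before failures are known:

- *(Sensing)* Which sensors should be installed if some will later be jammed?
- *(Learning)* Which features should a predictor use if some will be missing at test time?
- *(Robotics)* Which robots should be dispatched if only a handful will finish the mission?

With a monotone submodular objective $f$, each task is an instance of

$$\max_{A\subseteq V,\ |A|\le\alpha}\ \ \min_{B\subseteq A,\ |B|\le\beta} f(A\setminus B).\tag{1}$$

Problem (1) goes back to Krause et al. [2]. Orlin, Schulz and Udwani [3] approach the ratio $1-1/e$ for constant $\beta$, and obtain $0.387$ for $\beta=o(\sqrt\alpha)$. Bogunovic et al. [4], [5] extend $0.387$ to $\beta=o(\alpha/\log\alpha)$. The paper [5] also treats $\beta$ linear in $\alpha$, with a bound that depends on a superadditivity parameter and stays below $0.388$.

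The closest work is that of Tzoumas, Gatsis, Jadbabaie and Pappas [1]. For curvature $\kappa$ and any $\beta$, they prove the ratio

$$\max\Big\{1-\kappa,\frac1{\beta+1}\Big\}\frac{1-e^{-\kappa}}{\kappa}.\tag{2}$$

Their follow-up [6] adds $1/(\alpha-\beta)$ to the maximum. Optimal curvature bounds are known without removals [7], and in the different model of consistent maximization [8], [9]. We know of no such bounds for (1).

Let $m=\alpha-\beta$ and $\rho=\beta/\alpha$. We say that the ratio $1-\kappa+\kappa\gamma$ has *gain* $\gamma$. Simply choosing the $\alpha$ best singletons has gain $1/m$ (Section III-A), so the question is how much more an efficient algorithm can gain. Our answers hold for every curvature.

- *Few removals.* A threshold algorithm has gain $1/2-O(\rho)$. The constant $1/2$ is optimal for deterministic algorithms once $\beta\gg\log\alpha$.
- *Any number of removals.* A greedy algorithm has gain $(1-\rho)/(2-\rho)^2$. For $\rho\ge1/2$ and $m\gg\sqrt{\alpha\log\alpha}$, no efficient algorithm asymptotically exceeds $1-\rho$.
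- *Few survivors.* For each fixed $m$, the optimal gain is exactly $2/m-1/m^2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. To our knowledge, both the algorithm and the hardness result are new even for $\kappa=1$.

## II. Resilient Submodular Maximization

*Notation.* We write $n=|V|$, $X+v=X\cup\{v\}$, $f(v)=f(\{v\})$, $f(v\mid X)=f(X+v)-f(X)$ and $x_+=\max\{x,0\}$. An $m$-set is a set with $m$ elements. Weights on elements extend to sets by summation.

**Definition 1 (Monotonicity).** A function $f:2^V\to\mathbb R$ is *monotone* if $f(X)\le f(Y)$ whenever $X\subseteq Y$.

**Definition 2 (Submodularity).** It is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y\subseteq V$.

**Problem 1.** Given a monotone submodular $f$ with $f(\emptyset)=0$, and integers $0\le\beta<\alpha\le n$, solve (1).

For $|A|\ge m$, define
$$\operatorname{val}(A)=\min\{f(S):S\subseteq A,\ |S|=m\}.$$
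Enlarging a selection never lowers the objective in (1). We therefore take all solutions to have size $\alpha$, in which case the objective equals $\operatorname{val}(A)$. We denote the optimal value by $f^\star$.

## III. Algorithms for Resilient Submodular Maximization

### A. Curvature and the modular part of the objective

As in [1], we assume that $f(v)>0$ for all $v$.

**Definition 3 (Curvature [10]).** The curvature of $f$ is
$$\kappa=1-\min_{v\in V}\frac{f(v\mid V\setminus\{v\})}{f(v)}.$$

Following Sviridenko, Vondrák and Ward [7], we split $f=\ell+g$, where
$$\ell(X)=(1-\kappa)\sum_{v\in X}f(v).$$
Then $g$ is monotone and submodular, $g(v)=\kappa f(v)$, and $\ell(X)\ge(1-\kappa)f(X)$.

For example, any $m$-set $S$ among the $\alpha$ best singletons satisfies $\sum_{v\in S}f(v)\ge f^\star$. Hence
$$f(S)\ge\ell(S)+\kappa\max_{v\in S}f(v)\ge(1-\kappa+\kappa/m)f^\star,$$
which is the baseline from the introduction.

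### B. Algorithms and their performance

The first algorithm uses $d=\min\{1/2,\,1-\sqrt\rho\}$. It stores a number $t_a\in[0,1]$ for each selected element $a\in A$. These numbers define nested sets $Y(\xi)=\{a\in A:t_a>\xi\}$. The *score* of $v$, and its *quota* at level $\sigma$, are
$$s(v)=\ell(v)+d\int_0^1g(v\mid Y(\xi))\,\mathrm d\xi,\qquad q_\sigma(v)=\frac{(\sigma-\ell(v))_+}{1-d}.$$
To *place* $v$ means to set $t_v$ to the least $t$ such that $\int_0^tg(v\mid Y(\xi))\,\mathrm d\xi=q_\sigma(v)$.

**Algorithm 1** (with accuracy $\varepsilon\in(0,1/2)$).

1. Set $A=\emptyset$, and let $\omega$ be the $(\beta+1)$-th largest singleton value.
2. Let $\sigma$ run through $\omega,\ \omega/(1+\varepsilon),\ \omega/(1+\varepsilon)^2,\dots$, down to the first value at most $\varepsilon\omega/\alpha$, and finally through $0$. At each level:
   - Reset all $t_a$ to $0$, and place the elements of $A$ again in their order of selection.
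   - Scan $V\setminus A$. Whenever $s(v)\ge\sigma$, place $v$ and add it to $A$. Return $A$ as soon as $|A|=\alpha$.

**Algorithm 2.**

1. Set $A=\emptyset$, $c=m/(\alpha+m)$ and $\eta=1-\kappa+\kappa c$.
2. Until $|A|=\alpha$, add an element $v\notin A$ that maximizes
$$\operatorname{key}(v)=\min\Big\{\eta f(v),\ \min_{Y\subseteq A}\frac{f(Y+v)}{|Y|+1}\Big\}.$$

**Algorithm 3.**

1. For each $m$-set $L\subseteq V$:
   - Set $A=L$ and $P=\{v:f(v)\ge\max_{u\in L}f(u)\}$.
   - While $|A|<\alpha$ and $P\not\subseteq A$, add an element $v\in P\setminus A$ that maximizes $\operatorname{val}(A+v)$.
2. Among the resulting sets of size $\alpha$, return one with the largest $\operatorname{val}$.

**Theorem 1.** *For every instance of Problem 1, the following hold.*

1. *Algorithm 1 uses $O(n\alpha\varepsilon^{-1}\log(\alpha/\varepsilon))$ evaluations of $f$. It returns $A$ with $\operatorname{val}(A)\ge(1-\kappa+\kappa\gamma_1-\varepsilon)f^\star$, where*
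$$\gamma_1=\frac{1-2\rho}{2(1-\rho)}\ \text{ if }\rho\le\tfrac14,\qquad\gamma_1=\frac{1-\sqrt\rho}{1+\sqrt\rho}\ \text{ if }\rho\ge\tfrac14.$$
2. *Algorithm 2 runs in polynomial time. It returns $A$ with*
$$\operatorname{val}(A)\ge(1-\kappa+\kappa\gamma_2)f^\star,\qquad\gamma_2=\frac{1-\rho}{(2-\rho)^2}.$$
3. *Algorithm 3 runs in time $n^{O(m)}$. It returns $A$ with*
$$\operatorname{val}(A)\ge\big(1-\kappa(1-1/m)^2\big)f^\star.$$

**Theorem 2.** *Fix $\kappa\in(0,1]$ and consider functions of curvature $\kappa$. In parts 1 and 2, $\alpha\to\infty$ and algorithms access $f$ through polynomially many evaluations.*

1. *If $\min\{\beta,m\}/\log\alpha\to\infty$, every deterministic algorithm has gain at most $1/2+o(1)$.*
2. *If $\rho\ge1/2$ and $m^2/(\alpha\log\alpha)\to\infty$, every randomized algorithm has expected gain at most $(1+o(1))(1-\rho)$.*
3. *Fix $m\ge2$ and $\varepsilon>0$, and let $\kappa$ be rational. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has expected ratio $1-\kappa(1-1/m)^2+\varepsilon$ on instances with $\alpha-\beta=m$. This holds for explicitly given functions that can be evaluated in polynomial time.*

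Both theorems are proved in the appendices.

**Remark 1 (Comparison with [1]).** Algorithm 2 strictly improves (2) for all $\kappa>0$ and all $\alpha>\beta\ge3$. Its ratio exceeds $1-\kappa$, which handles the first term of the maximum. For the second term, use
$$\gamma_2\ge\frac{\beta+1}{(\beta+2)^2}>\frac{1-1/e}{\beta+1},\qquad\frac{1-e^{-\kappa}}\kappa\le1-\kappa+\kappa(1-1/e).$$
For $\rho\le1/2$ and fixed $\varepsilon$, the evaluation bound of Algorithm 1 is within a factor $O(\log\alpha)$ of that in [1]. Algorithms 2 and 3 are slower. For constant $\beta$ and large $\kappa$, the ratio of [3] remains better than ours.

**Remark 2 (Constant fractions of removals).** We have $\gamma_2\ge\frac49\min\{\frac12,1-\rho\}$ for all $\rho$. So, for every fixed $\rho\in(0,1)$, the gain of Algorithm 2 is within a factor $9/4$ of the best deterministic gain.

**Remark 3 (Bounds that depend on curvature alone).** Take $m$ large in Theorem 2(3). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best polynomial-time ratio that depends only on $\kappa$ is exactly $1-\kappa$. In particular, Problem 1 then has no constant-factor approximation valid for all $\beta$, even on explicit instances.

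### C. Intuition behind the algorithms

The algorithm of [1] chooses $\beta$ elements by their individual values alone. These elements may be nearly redundant, and the attacker may leave precisely them. Our algorithms control redundancy throughout the selection.

*Algorithm 1* reserves for each element a quota of $g$ that it retains under any attack. An element takes part in the sets $Y(\xi)$ only as much as its quota requires. This limits how much removed elements can have depressed the scores of good candidates. Discounting $g$ against $\ell$ is in the spirit of distorted greedy [11], and decreasing thresholds come from [12].

*Algorithm 2* keeps the value per element high on every subset of $A$. The term $\eta f(v)$ in the key stops it from sacrificing the modular part to do so.

*Algorithm 3* relies on a counting argument. A wrongly chosen element cannot overlap heavily with $m$ optimal elements, since those $m$ elements would then have low joint value. On average, it therefore blocks at most one optimal element. For $m=2$, the algorithm resembles the farthest-point rule for dispersion [13].

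**Example 1.** Let $m=2$ and $\beta\ge1$. Partition $V$ into $\alpha$ groups of size $\alpha$, and let $f(X)$ count the groups that $X$ meets. The algorithm of [1] may take $\beta+1$ elements from one group, which gives value $1$. Algorithm 3 takes one element from each group and obtains the optimum, $2$.

## IV. Numerical Comparison

The table evaluates the proved bounds as $\alpha\to\infty$ and $\varepsilon\to0$. Its entries are worst-case guarantees, not simulation results.

| $\kappa$ | $\rho$ | Bound (2) | Best singletons | Theorem 1 | Deterministic upper bound |
|---|---|---|---|---|---|
| 0.5 | 0.01 | 0.393 | 0.5 | 0.747 | 0.75 |
| 0.5 | 0.5 | 0.393 | 0.5 | 0.611 | 0.75 |
| 0.5 | 0.9 | 0.393 | 0.5 | 0.541 | 0.55 |
| 0.9 | 0.01 | 0.066 | 0.1 | 0.545 | 0.55 |
| 0.9 | 0.5 | 0.066 | 0.1 | 0.300 | 0.55 |
| 0.9 | 0.9 | 0.066 | 0.1 | 0.174 | 0.19 |

## V. Concluding Remarks & Future Work

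For every curvature, we found the exact approximation threshold of Problem 1 with a fixed number of survivors. We also found asymptotically optimal gains when the fraction of removals tends to $0$ or to $1$, in the ranges of Theorem 2.

Three questions are not settled here. The first is the exact gain for a fixed $\rho\in(0,1)$. The second is how much randomization helps for small $\rho$, as it does in the model of [9]. The third is whether the ratio of Algorithm 3 can be reached in time polynomial in both $n$ and $m$.

## Appendix I: Proof of Theorem 1

Fix an optimal set $O$ with $|O|=\alpha$. We repeatedly use that
$$f(X)\ge f^\star\quad\text{for every $m$-set }X\subseteq O.\tag{3}$$
In parts A and B, $S$ is an arbitrary $m$-subset of the output, and $B$ is the rest of the output. Thus $|B|=\beta$.

### A. Performance of Algorithm 1

*Placement is always possible.* If $s(v)\ge\sigma$, then $d\le1-d$ gives $q_\sigma(v)\le\int_0^1g(v\mid Y(\xi))\,\mathrm d\xi$. So a newly selected element can be placed.

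When the level drops, quotas do not increase. By induction on the selection order, no $t_a$ increases: the sets preceding $a$ can only shrink, so its marginals can only grow. Hence the old elements can be placed again. At level $0$ every element is accepted, so the algorithm terminates.

**Lemma 1.** *Suppose that all elements of the current set $A$ have been placed at level $\sigma$. Then, for every $T\subseteq V$,*
$$g(T)\ge q_\sigma(T\cap A),\qquad\int_0^1g(T\cup Y(\xi))\,\mathrm d\xi\le g(T)+q_\sigma(A\setminus T).$$

*Proof.* Fix $\xi$ and write $Y=Y(\xi)$. Let $Y_{<a}$ consist of the elements of $Y$ selected before $a$. Monotonicity and submodularity give
$$g(T)\ge\sum_{a\in T\cap Y}g(a\mid Y_{<a}),\qquad g(T\cup Y)\le g(T)+\sum_{a\in Y\setminus T}g(a\mid Y_{<a}).$$
Now integrate over $\xi$. The term for $a$ integrates to $q_\sigma(a)$. ∎

*Approximation.* We have $\omega\le f^\star\le m\omega$. Indeed, every $m$-subset of the $\alpha$ best singletons contains an element of value at least $\omega$, and $O$ has $m$ elements of value at most $\omega$.

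Let $\sigma$ be the level at which the algorithm stops. Since $\sigma\le\ell(a)+(1-d)q_\sigma(a)$, Lemma 1 gives
$$\sigma|T|\le\ell(T)+(1-d)g(S)\qquad\text{for all }T\subseteq S.\tag{4}$$
In particular, $\sigma m\le f(S)$. This settles the case $\sigma=\omega$.

Otherwise, let $\sigma'$ be the previous level, and let $A'$ and $Y'$ be the state at the end of its scan. Scores do not increase during a scan. So every $v\notin A'$ has score below $\sigma'$ with respect to $Y'$.

Choose an $m$-set $X\subseteq O\setminus B$. Then $X\setminus S$ is disjoint from $A'$. By submodularity and Lemma 1,
$$g(X)\le g(S)+q_{\sigma'}(B\cap A')+\sum_{v\in X\setminus S}\int_0^1g(v\mid Y'(\xi))\,\mathrm d\xi.$$
Put $\eta_1=1-\kappa+\kappa d$. Using $\ell(X)\ge(1-\kappa)f(X)$, then the score bound, and then (4) with $T=S\setminus X$, we obtain
$$\begin{aligned}\eta_1f^\star&\le\ell(X)+d\,g(X)\\&\le\ell(X\cap S)+d\,g(S)+d\,q_{\sigma'}(B\cap A')+\sigma'|S\setminus X|\\&\le f(S)+(\sigma'-\sigma)m+d\,q_{\sigma'}(B\cap A').\end{aligned}\tag{5}$$

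Suppose that $\sigma=0$. Since $d\,q_{\sigma'}(a)\le\sigma'$, the last line of (5) is at most $f(S)+\sigma'\alpha\le f(S)+\varepsilon f^\star$. The claim follows because $d\ge\gamma_1$.

Suppose instead that $\sigma'=(1+\varepsilon)\sigma$. Each $a\in A'$ once had score at least $\sigma'$, so $\eta_1f(a)\ge\sigma'$. Hence
$$\ell(a)\ge\frac{(1-\kappa)\sigma'}{\eta_1},\qquad q_{\sigma'}(a)\le\frac{\kappa d\sigma'}{(1-d)\eta_1}.$$
Let $\psi=\frac{\rho}{1-\rho}\cdot\frac{d^2}{1-d}$. Together with $\sigma m\le f(S)$, inequality (5) gives
$$\eta_1f^\star\le(1+\varepsilon)(1+\kappa\psi/\eta_1)f(S).$$
Therefore $f(S)\ge(\eta_1-\kappa\psi-\varepsilon)f^\star$. Our choice of $d$ gives $d-\psi=\gamma_1$, as required.

*Evaluations.* There are $O(\varepsilon^{-1}\log(\alpha/\varepsilon))$ levels, each with $O(n)$ scores and placements. Each of these costs $O(\alpha)$ evaluations, because $Y(\xi)$ takes at most $\alpha+1$ values. ∎

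### B. Performance of Algorithm 2

Keys do not increase as $A$ grows, so the last selected key is the smallest selected key. Rescale $f$ so that it equals $\eta$. For the output $A$, we then have:

- (a) Every $a\in A$ has $f(a)\ge1$.
- (b) Every $Y\subseteq A$ has $f(Y)\ge\eta|Y|$. To see this, use the key of the last selected element of $Y$.
- (c) If $v\notin A$ and $f(v)>1$, then $f(Y_v+v)\le\eta|Y_v+v|$ for some $Y_v\subseteq A$.

Choose each $Y_v$ to be inclusion-minimal. By (b) and minimality, deleting any element $u$ from $Y_v+v$ leaves value at least $\eta|Y_v|$. The marginal of $u$ is therefore at most $\eta$, and so
$$\ell(u)\le\eta\qquad\text{for all }u\in Y_v+v.\tag{6}$$

Define the submodular function $G(X)=f(X)-(1-\kappa)|X|$. Adding an element with $f(v)\ge1$ never decreases $G$. Adding an element with $f(v)\le1$ increases $G$ by at most $\kappa$. By (b), $G(Y)\ge\kappa c|Y|$ for all $Y\subseteq A$.

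**Lemma 2.** *Let $Z\subseteq V\setminus A$ consist of elements with $f(v)>1$, and let $U=\bigcup_{v\in Z}(Y_v+v)$. Then $G(U)\le\kappa c|U|$.*

*Proof.* The function $G(X)-\kappa c|X|$ is submodular. It is nonpositive on each $Y_v+v$ and nonnegative on subsets of $A$. Add the sets $Y_v+v$ to the union one at a time. Each meets the previous union in a subset of $A$, so the function stays nonpositive. ∎

If $f^\star\le m$, then (b) gives $f(S)\ge\eta f^\star$. This suffices because $\gamma_2=c(1-c)\le c$. So assume $f^\star>m$, and put
$$L=\{v\in O\setminus A:f(v)\le1\},\qquad Z=O\setminus(A\cup L),\qquad y=|L|.$$
By (3), $y<m$. Also $|Z|<m$. Otherwise, Lemma 2 applied to an $m$-set $Z'\subseteq Z$ gives $G(Z')\le\kappa c(\alpha+m)=\kappa m$. This means $f(Z')\le m$, contrary to (3).

Let $U$ be the set of Lemma 2 for $Z$. Put $W=S\cup U$ and $x=|U\cap B|$. Since $O\setminus W\subseteq L\cup(B\setminus U)$ and $Z\subseteq W$,
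$$|O\cap W|\ge\max\{m-y+x,\ |Z|\}.\tag{7}$$
We must show that $\Delta=f^\star-f(S)$ is at most $\kappa(1-\gamma_2)f^\star$. We compare $S$ with two different $m$-subsets of $O$.

*First comparison.* Let $z=(m-|O\cap W|)_+$, so that $z\le y$. Form $X$ from $m-z$ elements of $O\cap W$ and $z$ elements of $L$. All elements of $W$ have value at least $1$, so
$$G(X)\le G(W)+\kappa z\le G(S)+G(U)-G(S\cap U)+\kappa z.$$
Since $|U\setminus S|=x+|Z|$, we get
$$\Delta\le\kappa\big(z+c(x+|Z|)\big).$$
If $z=0$, then $\Delta\le\kappa c\alpha=\kappa(1-c)m$, and we are done.

If $z>0$, then (7) gives $x\le y-z$ and $|Z|\le m-z$. As $c\le1/2$ and $z\le y$,
$$\Delta\le\kappa\big((1-2c)z+c(y+m)\big)\le\kappa\big((1-c)y+cm\big).\tag{8}$$
For $y\le(1-c)m$, this is at most $\kappa(1-\gamma_2)m$, and again we are done.

*Second comparison.* Suppose that $y>(1-c)m$. Form $X'$ from $L$ and $m-y$ elements of $O\cap W$, and let $R=X'\cap S$. By (3) and (6),
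$$(1-\kappa)f^\star\le\ell(X')\le(1-\kappa)y+\ell(R)+\eta(m-y-|R|).$$
By (b),
$$f(S)\ge\ell(R)+f(S\setminus R)\ge\ell(R)+\eta(m-|R|).$$
Hence $\Gamma=f(S)-(1-\kappa)f^\star$ is at least $\kappa cy$. Substituting $m<y/(1-c)$ in (8) gives
$$\Delta\le\kappa y\,\frac{1-\gamma_2}{1-c}\le\frac{1-\gamma_2}{\gamma_2}\,\Gamma.$$
Since $\Gamma+\Delta=\kappa f^\star$, we conclude that $\Delta\le\kappa(1-\gamma_2)f^\star$.

*Running time.* The inner minimum in a key is found by the discrete Newton method. Start from $\lambda=f(v)$ and minimize the submodular function $f(Y+v)-\lambda|Y+v|$ over $Y\subseteq A$, which takes polynomial time [18]. If the minimum is negative, replace $\lambda$ by the ratio of the minimizer and repeat. Successive negative minimizers strictly decrease in size, so $O(\alpha)$ rounds suffice. ∎

### C. Performance of Algorithm 3

The running time is immediate. Rescale $f$ so that $f^\star=m$, and put
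$$T=m-\kappa(m-1)^2/m.$$
Consider the run in which $L$ consists of the $m$ elements of $O$ with the smallest singleton values. Let $\theta=\max_{u\in L}f(u)$. Then $O\setminus L\subseteq P$, and (3) gives $\theta\ge1$.

Initially $\operatorname{val}(A)\ge T$. It suffices to show that, whenever $\operatorname{val}(A)\ge T$ and $|A|<\alpha$, some $v\in O\setminus A$ has $\operatorname{val}(A+v)\ge T$.

Suppose not. Then each $v\in O\setminus A$ belongs to an $m$-set $S_v\subseteq A+v$ with $f(S_v)<T$. By (3), the set $D_v=S_v\setminus O$ is nonempty. It lies in $A\setminus O\subseteq P$. For $b\in A\setminus O$, let
$$N_b=\{v\in O\setminus A:b\in D_v\}.$$

**Lemma 3.** *If $b\in D_v$, then $|N_b|\le|D_v|$.*

*Proof.* Suppose that $|N_b|>|D_v|$, and let $E=\bigcup_{u\in N_b}(S_u\cap O)$. This set contains $N_b$, which is disjoint from $A$. It also contains the $m-|D_v|-1$ elements of $S_v\cap O\cap A$. Thus $|E|\ge m$.

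Define
$$\ell'(X)=(1-\kappa)\sum_{x\in X}\min\{f(x),\theta\},\qquad g'=f-\ell'.$$
The function $g'$ is monotone and submodular, and $g'(b)\ge\kappa f(b)\ge\kappa$. Every element of $P$ has the largest possible $\ell'$-weight.

Choose $u\in N_b$ to minimize $\ell'(S_u)$, and set $r=T-\ell'(S_u)$. Then $g'(S_{u'})<r$ for all $u'\in N_b$. Each $x\in E$ lies in such a set together with $b$, so
$$g'(x\mid\{b\})<r-g'(b)\qquad\text{for all }x\in E.$$
Since $S_u\subseteq L\cup P$, we have $\ell'(S_u)\ge\ell'(L)\ge(1-\kappa)m$. Consequently $r\le\kappa(2-1/m)$, and $r-g'(b)\le\kappa(1-1/m)$.

Take an $m$-set $X$ with $S_u\cap O\subseteq X\subseteq E$. It arises from $S_u$ by replacing elements of $P$, so $\ell'(X)\le\ell'(S_u)$. Therefore
$$\begin{aligned}f(X)&<\ell'(S_u)+g'(b)+m\big(r-g'(b)\big)\\&=T+(m-1)\big(r-g'(b)\big)\\&\le T+\kappa(m-1)^2/m=m.\end{aligned}$$
This contradicts (3). ∎

By Lemma 3,
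$$|O\setminus A|=\sum_{v\in O\setminus A}\ \sum_{b\in D_v}\frac1{|D_v|}\le\sum_{b\in A\setminus O}\ \sum_{v\in N_b}\frac1{|N_b|}\le|A\setminus O|.$$
This contradicts $|A|<|O|$. ∎

## Appendix II: Proof of Theorem 2

Parts 1 and 2 hide a set of low value, as Svitkina and Fleischer do [14], and add a modular term to set the curvature, as in [15]. Take numbers $s\le t$, weights $0<w(v)\le s$, and a set $P\subseteq V$. Define
$$g_P(X)=\min\big\{t,\ \min\{s,w(X\cap P)\}+w(X\setminus P)\big\},\qquad f_P=(1-\kappa)w+\kappa g_P.$$
These functions are monotone and submodular, and $f_P(v)=w(v)$. The curvature of $f_P$ is $\kappa$ whenever $g_P$ reaches $t$ on a proper subset of $V$, as it does in the instances we select. Moreover,
$$f_P(X)\ne f_\emptyset(X)\quad\Longrightarrow\quad w(X\cap P)>s\ \text{ and }\ w(X\setminus P)<t-s.\tag{9}$$
In parts A and B, $\delta\in(0,1/5]$ is an arbitrarily small constant.

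### A. Deterministic algorithms

We hide a set that makes the algorithm's choice redundant. This adapts the alignment example of [8].

Let $r=\lfloor\delta\min\{\beta,m\}/4\rfloor$. The ground set consists of a set $H$ of $\beta+r$ elements of weight $m/r$, and $2\alpha$ elements of weight $1$. Put $s=(1+\delta)m$ and $t=2m-r$.

Run the algorithm on $f_\emptyset$, and let $A$ be its output. Let $O$ consist of $H$ and $m-r$ unit elements outside $A$. Every $m$-subset of $O$ has weight at least $t$.

If $|A\cap H|\le\beta$, the attacker can leave $m$ unit elements. The ratio on $f_\emptyset$ is then at most $m/t\le1/(2-\delta)$, which suffices.

Otherwise, let $R$ be a uniformly random subset of $A\cap H$ of size $|A\cap H|-\beta\le r$. Put $P=R\cup(A\setminus H)$. This is an $m$-subset of $A$ with $w(P)\le t$.

By (9), a query $X$ distinguishes $f_P$ from $f_\emptyset$ only if $|X\cap R|>\delta r$ and $|X\cap H|<2r$. For a fixed $X$ with $|X\cap H|<2r$, the mean of $|X\cap R|$ is at most $2r^2/\beta\le\delta r/2$. By Hoeffding's inequality for sampling without replacement, $X$ distinguishes with probability at most $e^{-\delta^2r/2}$.

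Since $r/\log\alpha\to\infty$, some $R$ leaves all query answers unchanged. The algorithm then returns $A$ on $f_P$ as well, and
$$\operatorname{val}(A)\le f_P(P)\le(1-\kappa)t+\kappa s.$$
On the other hand, $w(O\cap P)\le m\le s$, so $\operatorname{val}(O)\ge t$. The gain is thus at most $s/t\le(1+\delta)/(2-\delta)$. ∎

### B. Randomized algorithms

Take $4\alpha$ elements of weight $1$. Put each in $P$ independently with probability $p=(1+\delta)m/\alpha\le0.6$. Set $t=m$ and $s=(1+\delta)pm$.

Fix the algorithm's random bits and run it on $f_\emptyset$, obtaining $A$. For each query $X$, fix a subset $X_0\subseteq X$ of size $\min\{|X|,m\}$. By (9), $X$ distinguishes the two functions only if $|X_0\cap P|>s$. By Chernoff's bound, this has probability at most $e^{-\delta^2pm/3}$, which is superpolynomially small in $\alpha$. The events $|A\cap P|<m$ and $|V\setminus P|<\alpha$ also have superpolynomially small probability.

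Outside these events, the algorithm returns $A$ on $f_P$, with $\operatorname{val}(A)\le(1-\kappa)m+\kappa s$, while $f^\star=m$. Averaging gives a fixed $P$ with $|V\setminus P|\ge\alpha$ on which the expected gain is at most $(1+\delta)^2m/\alpha+o(1/\alpha)$. ∎

### C. A fixed number of survivors

We use Zuckerman's theorem [19]: for every $\zeta>0$, approximating maximum independent set in $N$-vertex graphs within a factor $N^{1-\zeta}$ is NP-hard.

Given such a graph, we first build a sparse hypergraph by sampling and deletion, in the manner of [17]. We then define $f$ by a variant of the truncated construction of Balcan and Harvey [16].

*Step 1: the hypergraph.* Let $\delta=1/(4N)$. Replace each vertex by a *cloud* of $M$ elements, where $M$ is a multiple of $4N$, and let $V$ be the union of the clouds. A *transversal* of an $m$-clique consists of one element from each of its clouds. For a family $J$ of sets, write $V(J)$ for its union.

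**Lemma 4.** *For some $M=N^{O_m(1)}$, a randomized polynomial-time procedure produces, with probability at least $3/4$, a family $\mathcal E$ of transversals of $m$-cliques with the following properties.*

- *(i) Every nonempty $J\subseteq\mathcal E$ with $|J|\le2m$ has $|V(J)|\ge(m-1)|J|+1$.*
- *(ii) Any set with at least $2\delta M$ elements in each cloud of some $m$-clique contains a member of $\mathcal E$.*

*Proof.* Let $C=2m\delta^{-m}$. Sample each transversal of each $m$-clique independently with probability $p=C/M^{m-1}$.

Fix an $m$-clique and subsets of size $\delta M$ of its clouds. They contain no sampled transversal with probability at most $e^{-p(\delta M)^m}=e^{-2mM}$. There are at most $N^m2^{mM}$ such choices. For large $M$, with probability at least $7/8$, all of them contain a sampled transversal.

Call a family of $j$ sampled sets *crowded* if $1\le j\le2m$ and its union has at most $(m-1)j$ elements. The expected number of crowded families is at most
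$$\sum_{j=1}^{2m}O_m(1)\,(NM)^{(m-1)j}p^j=O_m\big((N^{m-1}C)^{2m}\big).$$
This bound does not depend on $M$. Take $M$ to be a sufficiently large polynomial in $N$. By Markov's inequality, with probability at least $7/8$, the crowded families together cover a set $W$ of at most $\delta M$ elements.

Let $\mathcal E$ consist of the sampled sets disjoint from $W$. Property (i) holds by construction. Property (ii) holds because deleting $W$ leaves at least $\delta M$ elements in each relevant cloud. ∎

*Step 2: the function.* Let $\mu=(m-1)^2/m$, and define
$$h(X,J)=|X\cup V(J)|-\mu|J|,\qquad g_0(X)=\min\Big\{m,\ \min_{J\subseteq\mathcal E,\ |J|<m}h(X,J)\Big\}.$$
Set $f(X)=(1-\kappa)|X|+\kappa g_0(X)$. Since $m$ is fixed, $f$ can be evaluated in polynomial time. By (i),
$$h(\emptyset,J)\ge1+(1-1/m)|J|\qquad\text{for }1\le|J|\le2m.\tag{10}$$
Hence $g_0(\emptyset)=0$ and $g_0(v)=1$ for all $v$. Clearly $g_0$ is monotone.

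We check submodularity for two sets $X$ and $X'$. If either has $g_0$-value $m$, the inequality follows from monotonicity. Otherwise, let $J$ and $J'$ attain their values. Then
$$h(X,J)+h(X',J')\ge h(X\cup X',J\cup J')+h(X\cap X',J\cap J').$$
The last term is at least $g_0(X\cap X')$. The first term on the right is at least $g_0(X\cup X')$: this holds by definition if $|J\cup J'|<m$, and otherwise (10) shows that the term is at least $m$. Thus $g_0$ and $f$ are submodular.

*Step 3: the optimum.* Let $k$ be the independence number of the graph; the reduction tries all $N$ possible values. Put $\alpha=kM$ and $\beta=\alpha-m$. Let $O$ be the union of the clouds of a maximum independent set.

Each member of $\mathcal E$ meets $O$ at most once. So, for every $m$-set $X\subseteq O$ and every $J$ with $1\le|J|<m$,
$$h(X,J)\ge(m-|J|)+1+(1-1/m)|J|\ge m.$$
Therefore $g_0(X)=m$ and $f^\star=m$. Since $g_0$ reaches its maximum on a proper subset of $V$, the curvature of $f$ is exactly $\kappa$.

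*Step 4: decoding.* For $E\in\mathcal E$, taking $J=\{E\}$ gives
$$f(E)\le m-\kappa\mu=\big(1-\kappa(1-1/m)^2\big)f^\star.$$
Suppose an algorithm exceeds this ratio by $\varepsilon$ in expectation. With probability at least $\varepsilon$, it returns a set $A$ of size $kM$ that contains no member of $\mathcal E$.

Call a cloud *dense* if it holds at least $2\delta M$ elements of $A$. The other clouds hold at most $M/2$ elements of $A$ in total, so at least $k$ clouds are dense. By (ii), their vertices contain no $m$-clique.

In a $k$-vertex graph without an $m$-clique, an independent set of size at least $\frac12k^{1/(m-1)}$ can be found in polynomial time. This is trivial for $m=2$. For larger $m$, recurse into a neighborhood of size at least $k^{(m-2)/(m-1)}$ if one exists, and otherwise take a maximal independent set.

After a constant number of repetitions, we thus approximate maximum independent set within $2N^{1-1/(m-1)}$ with probability at least $2/3$. By [19], $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
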